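# Tight PAC Exploration Bounds in Continuous Spaces When Only the Optimal Value Function Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration in continuous spaces rest on one of two assumptions: that the learner's Bellman backups are smooth, or only that the optimal value function $Q^*$ is smooth. The PAC bounds for C-PACE and its successors use the first. This paper determines, up to logarithmic factors, the worst case sample complexity of exploration under the second. It is $N/(\epsilon^2(1-\gamma)^4)$, where $N$ is the packing number at radius $\epsilon(1-\gamma)$ divided by a logarithm. The bound for C-PACE is $N/(\epsilon^3(1-\gamma)^6)$. We prove that both the fourth power of the horizon and the logarithm in the radius are necessary.

## 1 Introduction and motivation

A learner in a continuous Markov Decision Process (MDP) may never see the same state twice, so it has to generalize. The least one can ask of a distance function used for this purpose is that nearby state-action pairs have similar optimal values. This is a weak requirement, since two such pairs may have unrelated rewards and transitions.

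Let $H=1/(1-\gamma)$ and let rewards lie in $[0,1]$. Theorem 3.16 of Pazis and Parr (2013), tuned to accuracy $\epsilon$, bounds the number of suboptimal steps of their algorithm C-PACE by $\tilde O(NH^6/\epsilon^3)$. Here $N$ is a covering number at radius of order $\epsilon/H$. That analysis and its later refinements need smoothness of the Bellman backups of the learner's own estimates. Results that assume only a smooth $Q^*$ bound regret instead, which allows infinitely many suboptimal steps.

This paper contributes W-PACE, an algorithm which assumes only that $Q^*$ is Lipschitz, together with two lower bounds.

- At every accuracy, W-PACE has sample complexity $O(NH^4\Lambda^3\log(2/\delta)/\epsilon^2)$. Here $\Lambda$ is a logarithmic factor and $N$ is the packing number at radius of order $\epsilon/(H\Lambda)$ (Theorem 3.10).
- Every algorithm needs $\Omega(NH^4/(\epsilon^2\Lambda))$ suboptimal steps in the worst case (Theorem 5.3). Thus the $H^3$ dependence familiar from finite MDPs is unattainable.
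- The radius cannot be increased by more than a constant factor (Theorem 5.4).

These results are statistical. The running time of W-PACE is exponential in the packing numbers.

## 2 Background

An MDP has states $s$, actions $a$, random rewards in $[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Its optimal value functions satisfy $V^*(s)=\max_aQ^*(s,a)$ and $Q^*(s,a)=E[r+\gamma V^*(s')\mid s,a]$. We assume that maxima are attained and selections are measurable.

The learner follows one infinite trajectory $s_1,a_1,r_1,s_2,\dots$ without resets. Let $\mathcal F_t$ be its history up to $s_t$, and let
$$V_t=E\Big[\sum_{j\ge t}\gamma^{j-t}r_j\,\Big|\,\mathcal F_t\Big].$$

**Definition 2.1** (Kakade 2003). *The sample complexity of exploration is the number of steps $t$ with $V_t<V^*(s_t)-\epsilon$.*

This evaluates the nonstationary policy that the learner executes. Pazis and Parr adopt the same definition, although they phrase their theorem in terms of the current greedy policy.

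Write $Q_t^*=Q^*(s_t,a_t)$, and call $g_t=V^*(s_t)-Q_t^*$ the *gap*. Telescoping Bellman's equation gives
$$V^*(s_t)-V_t=E\Big[\sum_{j\ge t}\gamma^{j-t}g_j\,\Big|\,\mathcal F_t\Big].\tag{1}$$
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 W-PACE: Weighted PAC optimal exploration

If only $Q^*$ is smooth, averaging nearby samples controls the gaps only on average. Rare stretches of bad decisions can hide forever among good ones. W-PACE therefore learns which samples to learn from. Each candidate value function proposes to emphasize the stretches in which it believes the gaps were large. A multiplicative weights rule combines these proposals, and optimistic Q-learning is run on the weighted samples.

### Definitions and assumptions

**Assumption 3.1.** *There is a known metric $d$ such that $|Q^*(x)-Q^*(x')|\le d(x,x')$ for all reachable state-action pairs $x,x'$.*

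The Lipschitz constant has been absorbed into $d$.

**Definition 3.2.** *The packing number $\mathcal N(r)$ is the largest size of a set of reachable pairs whose mutual distances all exceed $r$.*

A maximal packing is a minimal cover. Hence $\mathcal N(r)$ is at most the size of the largest minimal $r$-cover, which is the quantity used for C-PACE.

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. The algorithm has a *fine* layer and a *coarse* layer, with radii $\zeta_f$ and $\zeta_c$. It is given bounds $N_f\ge\mathcal N(\zeta_f)$ and $N_c\ge\mathcal N(\zeta_c)$, where
$$\zeta_f=\frac{\epsilon}{10^4H^2},\qquad \Lambda=\Big\lceil\log_2\frac{2N_fH^4}{\epsilon\delta}\Big\rceil,\qquad \zeta_c=\frac{\epsilon}{10^4H\min\{\Lambda,H\}}.$$
We take $N_c\le N_f$, with equality when the radii coincide.

Each layer divides time into *blocks* of length $\ell$ and has a set of *thresholds*.

- The fine layer has $\ell=1$ and the single threshold $252\zeta_fH$.
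- The coarse layer has $\ell=\lceil H\rceil$ and the thresholds $\theta_i=\epsilon/12+126\,i\,\zeta_cH$ for $0\le i\le\Lambda$.

When discussing one layer we drop the subscripts on $\zeta$ and $N$. Put $\delta_0=\delta\epsilon/(32H^2)$ and
$$\mu=\frac\zeta H,\qquad \Phi(x)=\frac{e^{\mu x}-1}{\mu},\qquad b_j=\frac4\mu\ln\frac{2Nj^2}{\delta_0},\qquad B=\frac{NH^2\Lambda^2}{\zeta}.$$
Note that $\zeta\le10^{-4}$ and $1\le\Phi'\le3/2$ on $[0,H]$. Also $\ln(H/\zeta)$ and $\ln(N/\delta_0)$ are $O(\Lambda)$.

**Definition 3.3** (Cells). *When a state $s$ is observed, a layer repeatedly adds as a new center any pair $(s,a)$ farther than $\zeta$ from all existing centers. The cell of a center consists of the reachable pairs within $\zeta$ of it and of no earlier center.*

There are at most $N$ cells, numbered in order of creation. Each cell $c$ stores a value $U(c)$, initially $H$.

**Definition 3.4** (Experts). *An expert is a pair $e=(f,\theta)$, where $\theta$ is a threshold and $f\in\{0,\zeta,\dots,\lceil H/\zeta\rceil\zeta\}^N$ assigns a value to each cell. Its estimated gap is $\hat g_t=\max_af(s_t,a)-f(s_t,a_t)$. Step $t$ is an alarm if the sum of $\hat g$ over the current block, up to and including $t$, exceeds $\theta$. Starting from $W_0^e=0$, the expert proposes*
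$$W_t^e=1\ \text{ at an alarm},\qquad W_t^e=\Big(1-\frac1{4H}\Big)W_{t-1}^e\ \text{ otherwise}.$$

The logarithm of the number of experts is $O(N\Lambda)$. Each expert has a mass, initially 1.

### The W-PACE algorithm

To *select* an action at $s_t$, create any new cells, and choose $a_t$ to maximize the smaller of the two layers' values at $(s_t,a)$. Call this maximum $X_t$. After selecting $a_1$, repeat the following for $t=1,2,\dots$

1. In each layer, let $W_t$ be the mass-weighted average of the proposals $W_t^e$.
2. Execute $a_t$, observe $r_t$ and $s_{t+1}$, and select $a_{t+1}$. Set $y_t=r_t+\gamma X_{t+1}$ and $D_t=X_t-y_t$.
3. In each layer, multiply the mass of every expert $e$ by $1+\frac{\zeta}{H^2}W_t^e(D_t-15\zeta)$.
4. In each layer, add step $t$, with weight $W_t$, to the current *batch* of the cell $c$ containing $(s_t,a_t)$. Suppose this is the cell's $j$th batch, its weight is $m_j$, and its earlier batches have total weight $M_{j-1}$. If $m_j\ge1+M_{j-1}/(8H)$, close the batch and update $U(c)$ by
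$$\Phi(U(c))\leftarrow\min\Big\{\Phi(U(c)),\ \frac{b_j+\sum_{i\in\text{batch}}W_i\Phi(y_i)}{m_j}+3\zeta\Big\}.$$

All weights for step $t$ are $\mathcal F_t$-measurable, and $X_t,y_t\in[0,H]$.

The proof has three parts. The weighted sum of the errors $D_t$ is small, because the cells learn from those samples. Consequently no expert can find a weighting with a large sum of gaps. Finally, the experts that approximate $Q^*$ would find such a weighting if many blocks were bad.

### Basic lemmata

Let $y_t^*=r_t+\gamma V^*(s_{t+1})$, so that $E[y_t^*\mid\mathcal F_t]=Q_t^*$. Unless indicated otherwise, sums run over $t\le T$, and statements hold for all $T$ simultaneously.

**Lemma 3.5.** *With probability at least $1-4\delta_0$, both layers satisfy the following.*

*(a) On every initial segment of the $j$th batch of every cell, $\sum W_t(\Phi(Q_t^*)-\Phi(y_t^*))\le b_j$.*

*(b) If $W'$ is $W$ or any $W^e$, then $\sum W'_t(y_t^*-Q_t^*)\le\zeta\sum W_t'+O(B)$.*

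*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $1/\eta$ with probability at most $\eta$.

For (a), put $x=\mu(y_t^*-Q_t^*)$ and $a=W_te^{\mu Q_t^*}/4\le1/3$. Then $x$ has conditional mean zero, $|x|\le\zeta$, and
$$\frac\mu4W_t\big(\Phi(Q_t^*)-\Phi(y_t^*)\big)=a(1-e^x)\le-ax-\frac{ax^2}3\le-ax-a^2x^2\le\ln(1-ax).$$
Membership of step $t$ in a given batch is $\mathcal F_t$-measurable. So the exponential of the left side, summed over that batch, is a supermartingale. Apply Ville's inequality with $\eta=\delta_0/(2Nj^2)$, and sum over cells and $j$.

For (b), Hoeffding's lemma and $W_t'\le1$ show that
$$\exp\Big(\lambda\sum W_t'(y_t^*-Q_t^*)-\frac{\lambda^2H^2}8\sum W_t'\Big)$$
is a supermartingale. Take $\lambda=8\zeta/H^2$. A union bound over the sequences $W'$, with total failure probability $\delta_0$, costs $O(N\Lambda/\lambda)=O(B)$. □

Call this event $\mathcal G$. The next four lemmata hold on $\mathcal G$. Let $q_c$ be the supremum of $Q^*$ on cell $c$.

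**Lemma 3.6.** *At all times $U(c)\ge q_c$, and hence $o_t:=X_t-V^*(s_t)\ge0$. Every initial segment of weight $m$ of the $j$th batch of $c$ satisfies*
$$\sum W_t\big(\Phi(q_c)-\Phi(y_t)\big)\le b_j+3\zeta m.\tag{2}$$

*Proof.* Use induction on time, for both layers together. If the values used to compute $y_t$ are optimistic, then $y_t\ge y_t^*$. Within the cell $q_c-Q_t^*\le2\zeta$, so $\Phi(q_c)-\Phi(Q_t^*)\le3\zeta$. Now Lemma 3.5(a) gives (2), and (2) shows that the update preserves $U(c)\ge q_c$. □

**Lemma 3.7.** *If $W'$ is $W$ or any $W^e$, then $W'_{t+1}\ge(1-\frac1{2H})W'_t$, and*
$$\sum W_t'\Big(g_t+\frac{o_t}{2H}\Big)\le\sum W_t'D_t+\zeta\sum W_t'+O(B).$$

*Proof.* Proposals satisfy $W^e_{t+1}\ge(1-\frac1{4H})W_t^e$. Every multiplier in step 3 lies within $1.1\zeta/H$ of 1, so each normalized mass is multiplied by at least $1-3\zeta/H$. This proves the first claim.

Since $\gamma\le(1-\frac1{2H})^2$, it follows that $W_t'-\gamma W'_{t-1}\ge W'_t/(2H)$. Therefore
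$$\sum W'_t(o_t-\gamma o_{t+1})\ge\frac1{2H}\sum W'_to_t-H.$$
Combine this with the identity $D_t=g_t+o_t-\gamma o_{t+1}-(y_t^*-Q_t^*)$ and Lemma 3.5(b). □

### Approximation

The next lemma bounds the weighted errors. The transformation $\Phi$ does the work usually done by a variance estimate.

**Lemma 3.8.** *In each layer, $\sum W_tD_t\le15\zeta\sum W_t+O(B)$.*

*Proof.* Fix a cell $c$. Let its batches up to time $T$ be $1,\dots,k$, where the last is unfinished and possibly empty. For $0\le j<k$, let $v_j$ be the value of $\Phi(U(c))-\Phi(q_c)$ after $j$ batches, and put $v_k=0$. Then $2H\ge v_0\ge\dots\ge v_k$.

Let $U_t\ge X_t$ be this layer's value at $(s_t,a_t)$ when $a_t$ was selected. In batch $j$ we have $\Phi(U_t)-\Phi(q_c)=v_{j-1}$, except possibly at the first step, where the left side may be larger by at most $2H$. The update rule for $j<k$, and (2) for $j=k$, give
$$\sum_{t\in\text{batch }j}W_t\big(\Phi(U_t)-\Phi(y_t)\big)\le m_j(v_{j-1}-v_j)+3\zeta m_j+b_j+2H.\tag{3}$$

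Since $m_j\le2+M_{j-1}/(8H)$, summation by parts yields
$$\sum_{j\le k}m_j(v_{j-1}-v_j)\le4H+\frac1{8H}\sum_{j<k}m_jv_j\le4H+\frac1{8H}\sum_{t\text{ in }c}W_t\big(\Phi(U_t)-\Phi(q_c)\big).$$

Closed batches satisfy $m_j\ge(1+\frac1{8H})^{j-1}$, whereas $b_j=O(H(\Lambda+\ln j)/\zeta)$. So $b_{j+1}+2H\le\zeta m_j$ once $j$ exceeds a constant multiple of $H\Lambda$. Hence
$$\sum_{j\le k}(b_j+2H)\le\zeta\sum_{j\le k}m_j+O(H^2\Lambda^2/\zeta).$$

Sum (3) over batches and cells. The term $W_t\Phi(U_t)$ has coefficient 1 on the left and $1/(8H)$ on the right, so we may replace $U_t$ by $X_t$ on both sides. Also $\Phi(X_t)-\Phi(q_c)\le\Phi(X_t)-\Phi(Q_t^*)\le2(g_t+o_t)$. Thus
$$\sum W_t\big(\Phi(X_t)-\Phi(y_t)\big)\le\frac1{4H}\sum W_t(g_t+o_t)+4\zeta\sum W_t+O(B).\tag{4}$$

To remove $\Phi$, put $\rho(x)=\Phi(x)-x$. On $[0,H]$ we have $0\le\rho\le\zeta H$ and $0\le\rho'\le2\zeta$. Since $y_t\le X_{t+1}+1$ and $W_t-W_{t+1}\le W_t/(2H)$,
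$$\sum W_t\big(\rho(y_t)-\rho(X_t)\big)\le2\zeta\sum W_t+\sum W_t\big(\rho(X_{t+1})-\rho(X_t)\big)\le3\zeta\sum W_t+\zeta H.$$
Add this to (4), and bound the first term on the right of (4) by Lemma 3.7. The result is
$$\sum W_tD_t\le\tfrac12\sum W_tD_t+\tfrac{15}2\zeta\sum W_t+O(B).\qquad\square$$

From now on, let $f$ round $Q^*$ at each center to the nearest multiple of $\zeta$, and let $\hat g_t$ be its estimated gap. Then $|\hat g_t-g_t|\le3\zeta$. This $f$ depends on the trajectory, which is harmless because $\mathcal G$ covers every expert.

**Lemma 3.9.** *Let $\theta$ be a threshold and $T$ a multiple of $\ell$. Let $n(\theta)$ be the number of blocks up to $T$ whose sum of $\hat g$ exceeds $\theta$. Then the expert $e=(f,\theta)$ satisfies*
$$\sum_{t\text{ an alarm}}\hat g_t\le126\,\zeta H\,n(\theta)+O(B).$$

*Proof.* Let $\alpha=\zeta/H^2$. Step 3 multiplies the total mass by $1+\alpha W_t(D_t-15\zeta)$. By Lemma 3.8, the logarithm of the total mass is therefore at most $O(N\Lambda+\alpha B)=O(\alpha B)$.

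Using $\ln(1+x)\ge x-x^2$, the logarithm of the mass of $e$ is at least
$$\alpha\sum W_t^e(D_t-15\zeta)-2\alpha\zeta\sum W_t^e.$$
So $\sum W_t^eD_t\le17\zeta\sum W_t^e+O(B)$. Lemma 3.7 and $\hat g_t\le g_t+3\zeta$ then give
$$\sum W_t^e\hat g_t\le21\zeta\sum W_t^e+O(B).$$
Each block containing an alarm contributes at most $\ell+4H\le6H$ to $\sum W_t^e$, including the decay that follows it. □

### Efficient exploration

We can now prove the main theorem. The fine layer shows that the total excess gap is finite. Each coarse threshold then halves this bound, which is why $N_f$ enters only through its logarithm.

**Theorem 3.10.** *Under Assumption 3.1, for every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the sample complexity of exploration of W-PACE is*
$$O\left(\frac{N_c\,\Lambda^3\log(2/\delta)}{\epsilon^2(1-\gamma)^4}\right).$$

*Proof.* Let $B_f$ and $B_c$ be the two layers' values of $B$. We first work on $\mathcal G$.

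In the fine layer every alarm has $\hat g_t>252\zeta_fH$. So the first term on the right in Lemma 3.9 is at most half of the left side, and
$$\sum_t(g_t-255\zeta_fH)_+=O(B_f).\tag{5}$$

For a coarse block, let $G$ and $\hat G$ be the sums of the true and the coarse estimated gaps. Then $|G-\hat G|\le6\zeta_cH\le0.0006\epsilon$. Put $E_i=\sum_{\text{blocks}}(\hat G-\theta_i)_+$, over any finite initial sequence of blocks. Since $255\zeta_fH\lceil H\rceil\le0.051\epsilon$ and $\theta_0=\epsilon/12$, equation (5) gives $E_0=O(B_f)$.

The spacing of the thresholds gives $E_{i-1}-E_i\ge126\zeta_cH\,n(\theta_i)$. Also, $E_i$ is at most the left side in Lemma 3.9 for $\theta_i$. Hence $E_i\le E_{i-1}-E_i+O(B_c)$, and by induction
$$E_i\le2^{-i}E_0+O(B_c).$$
If $\Lambda\le H$, take $i=\Lambda$. Then $2^{-i}B_f=O(\Lambda^2)$ and $\theta_i\le0.1\epsilon$. If $\Lambda>H$, take $i=0$ and use $B_f=B_c$. In either case, over the whole trajectory,
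$$\sum_{\text{blocks}}(G-\epsilon/6)_+\le Z\quad\text{for a deterministic }Z=O(B_c)=O(N_cH^3\Lambda^3/\epsilon).\tag{6}$$

It remains to pass to conditional expectations. Let $z_t\in[0,g_t]$ be the increase, at step $t$, in the positive part of (the running sum of gaps in the block minus $\epsilon/6$). The sum of $g_t-z_t$ over a block is at most $\epsilon/6$, and $\gamma^{\lceil H\rceil}\le1/e$. Therefore $\sum_{j\ge t}\gamma^{j-t}(g_j-z_j)\le\epsilon/2$ for every $t$.

Let $z'$ be $z$ truncated when its cumulative sum reaches $Z$. By (6), $z'=z$ on $\mathcal G$. Put $Y_t=E[\sum_{j\ge t}\gamma^{j-t}z'_j\mid\mathcal F_t]$. Equation (1) gives
$$V^*(s_t)-V_t\le\epsilon/2+Y_t+H^2\Pr(\mathcal G^c\mid\mathcal F_t).$$
By Doob's maximal inequality, the last term ever exceeds $\epsilon/4$ with probability at most $16\delta_0H^2/\epsilon=\delta/2$. Outside that event, every suboptimal step has $Y_t>\epsilon/4$.

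For every stopping time $\tau$ we have $E[\sum_{t\ge\tau}Y_t\mid\mathcal F_\tau]\le HZ$. So from any stopping time, the probability of $\lceil8HZ/\epsilon\rceil$ further steps with $Y_t>\epsilon/4$ is at most $1/2$. Iterating, with probability at least $1-\delta/2$ there are at most $\lceil8HZ/\epsilon\rceil\lceil\log_2(2/\delta)\rceil$ such steps. □

For example, suppose $\mathcal N(r)=O((1+L/r)^D)$ with $D$ fixed. Then the bound is $\tilde O((1+LH/\epsilon)^DH^4/\epsilon^2)$. Up to logarithms, this improves on C-PACE by a factor of $H^2/\epsilon$.

## 4 Related Work

### PAC optimal exploration

For finite MDPs, Lattimore and Hutter (2012) prove a lower bound of order $|\mathcal S||\mathcal A|H^3/\epsilon^2$. They match it up to logarithms when each action has two possible successors. Zhang, Zhou, and Ji (2021) attain this rate for general transitions when $\epsilon$ is small.

Kakade, Kearns, and Langford (2003) study metric spaces under a local modeling assumption. C-PACE replaces the model with nearest neighbor averaging, and Pazis and Parr (2016) sharpen that approach. Their later bound corresponds to $\tilde O(NH^4/\epsilon^2)$ suboptimal steps, but it still requires approximate smoothness of backups of the learner's estimates. Theorem 3.10 reaches this rate with no assumption on any backup other than that of $Q^*$. The difference is substantive: by Theorem 5.4, bounds that depend only on a covering number at radius of order $\epsilon/H$ are false under Assumption 3.1 alone.

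### Other forms of exploration

Song and Sun (2019), Sinclair, Banerjee, and Yu (2019), Touati, Taiga, and Bellemare (2020), and Cao and Krishnamurthy (2020) bound episodic regret when optimal values are Lipschitz. Dong, Van Roy, and Zhou (2019; 2022) bound regret when $Q^*$ is nearly constant on given cells, in episodic and continuing problems respectively. Their assumption is the closest to ours. Their guarantees concern average performance and do not limit the number of suboptimal steps.

An aggregation error $\zeta$ leads to a loss bound of order $\zeta H^2$ in the worst state (Abel, Hershkowitz, and Littman 2016), and of order $\zeta H$ on average under on-policy weighting (Van Roy 2006). Our radius places Definition 2.1 between these two regimes.

Several of our tools are borrowed. Geometrically growing batches come from Zhang, Zhou, and Ji (2020), following the step sizes of Jin et al. (2018). Exponential utilities were used for exploration by O'Donoghue (2021), and Lemma 3.5(a) is in the style of Catoni (2012). Step 3 is the Prod rule of Cesa-Bianchi, Mansour, and Stoltz (2007). The first domain below checks polynomials along random curves, a device from self-correction and interactive proofs (Gemmell and Sudan 1992; Goldwasser, Kalai, and Rothblum 2008). Its slowly changing reward adapts the standard lower bound for finite MDPs.

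## 5 Two hard domains

Both lower bounds apply to randomized algorithms that know the metric.

### The fourth power of the horizon

Detecting an advantage of $\epsilon/H$ per step takes about $H^3/\epsilon^2$ samples of an action. The first domain makes the learner repeat such a search over the same actions in nearly $H$ phases. The difficulty is that each action must keep the same optimal value throughout. We arrange this by letting an action that will be good later earn its value now, by "proving" that fact with the help of the actions that are currently good.

**Parameters.** Let $H\ge C$, $0<\epsilon\le cH$ and $C/H\le\kappa\le1$, for a large constant $C$ and a small constant $c$. Set
$$\beta=\gamma^2,\quad h=100\epsilon,\quad b=\lceil1000/\kappa\rceil,\quad J=\lfloor H/b\rfloor,\quad h_j=h\beta^{bj},\quad n=\Big\lfloor\frac{H^3}{4000h^2}\Big\rfloor.$$
Then $h_J\ge h/16$. Choose a prime $q\in[H^4,2H^4]$, and let $m=\lceil2\log_2H\rceil$ and $K=\lceil(m+3)\log_2q\rceil$. Fix distinct points $e_{j,k}\in\{0\}\times\{0,1\}^m$ for $j\le J$ and $k\le K$.

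A second prime $p$ is chosen below. A *tag* is one of the $p^3$ polynomials of degree at most 2 over $\mathbb F_p$. Put
$$N_0=q^{m+3}Kp^3,\qquad T_0=\lfloor N_0n/320\rfloor,\qquad \Theta=\lceil2JT_0H\rceil.$$

**The secret.** Draw the following independently and uniformly:

- for each $k$, distinct *digits* $z_{1,k},\dots,z_{J,k}\in\mathbb F_q$;
- an affine function $A:\mathbb F_q^{m+1}\to\mathbb F_q$;
- a tag $w_{j,u,k}$ for each $j$, each $u\in\mathbb F_q^{m+1}$ and each $k$;
- an index $\theta^*\in\{1,\dots,\Theta\}$.

Let $Z(u)=Z_0(u_1,\dots,u_m)+u_0A(u)$. Here $Z_0$ is the multilinear polynomial for which $Z(e_{j,k})=z_{j,k}$ and which vanishes at the other Boolean points. The degree of $Z$ is at most $m$.

**Arms.** An *arm* is a tuple $(u,y,k,z,w)$ with $u\in\mathbb F_q^{m+1}$, $y,z\in\mathbb F_q$, $k\le K$ and $w$ a tag. There are $N_0$ arms. The arm's *site* is $(u,y)$, and a site is *true* if $y=Z(u)$. An arm has *level* $j$ if its site is true and $z=z_{j,k}$. If also $w=w_{j,u,k}$, it is a *needle* of phase $j$.

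**States.** A state records a position, a bit $x$, the phase $i\le J+1$, and the digits of earlier phases. It also records the time spent in the phase, capped at $T_0$, and each arm's number of uses in the phase.

An arm is *exhausted* after $n$ uses. It is *available* if it is not exhausted and $z\ne z_{j,k}$ for all $j<i$. A site is *open* if at most $1/16$ of its arms are exhausted. The counts are *valid* if:

- (V1) at least $3/4$ of the true sites are open, and
- (V2) every open true site has an available needle of phase $i$.

Zero counts are valid. The process starts at the hub in phase 1, with $x=0$.

**Positions and actions.**

1. The *hub* offers all available arms. The position of a site offers that site's available arms.
2. Using an arm increments its count. The process draws $v\in\mathbb F_p$ and $\xi_1,\xi_2\in\mathbb F_q^{m+1}$ uniformly, and moves to the *query* $(u,y,k,z,v,w(v),\xi_1,\xi_2)$.
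3. At a query, define the curves
$$\Gamma_j(\tau)=(1-\tau)u+\tau e_{j,k}+\tau(\tau-1)(\xi_1+\tau\xi_2).$$
A *claim* is a pair $(j,\varphi)$, where $i\le j\le J$ and $\varphi$ is a polynomial of degree at most $3m$ with $\varphi(0)=y$ and $\varphi(1)=z$. It is offered if the site $(\Gamma_j(\tau),\varphi(\tau))$ is open for at least $q/2$ values of $\tau$.
4. A claim is carried out by consecutive *moves* $l=0,\dots,b(j-i)$, with move 0 taken at the query. The last move leads to the site $(\Gamma_j(\tau),\varphi(\tau))$, for $\tau$ uniform among the values that give an open site.
5. The position *idle* has a self-loop. The position *gold* has a self-loop paying $(1-\beta)h$. Any action that is not offered counts as the idle action and leads to idle.

A claim is *true* if $\varphi=Z\circ\Gamma_j$. It is *marked* if it is true, $j>i$, and $w(v)=w_{j,u,k}(v)$. Every move has $\Theta$ copies with identical transitions. For a marked claim and $l<b$, copy $\theta^*$ of move $l$ pays the *bonus*
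$$\beta^{-l}\chi_j,\qquad\text{where }\chi_j=(\beta^{-1}-\beta)h_j/b.$$
A bonus is at most $5h/(Hb)\le\kappa\epsilon/(2H)$.

**Restarts.** Every step also pays $x/2$. After each action, with probability $1-\gamma$, a *restart* overrides the next position. If the phase has lasted at least $T_0$ steps, the restart begins the next phase with zero counts. Phase $J+1$ never ends.

If the phase after the restart is $i\le J$, the new position is the hub with probability $h_J/h_i$. In phase $J+1$ it is gold with probability $h_J/h$. Otherwise it is idle.

The bit $x$ changes only at a restart, where it is redrawn fairly. The exception is a *tilted* step, in which the action was a needle of the current phase $i$. There the new bit has mean $1/2+\nu_i$, where
$$\nu_i=2(1+\gamma)(1-\beta^2)h_i/\gamma\le24h/H.$$

**Target values.** Define $F$ as follows.

| Action | $F$ |
|---|---|
| Needle of phase $j$ | $h_j$ |
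| Other arm of level $j$ | $\beta^2h_j$ |
| Move $l$ of a true unmarked claim $(j,\varphi)$ | $\beta^{1-l}h_j$ |
| Copy $\theta^*$ of move $l$ of a marked claim | $\beta^{1-l}h_j+\beta^{-l}(b-l)_+\chi_j$ |
| Another copy of that move | the same, minus that move's bonus |
| Gold | $h$ |
| Anything else | $0$ |

Finally there is a *safety rule*. If using an arm would make the counts invalid, then the counts stay unchanged and the step is not tilted. Barring a restart, the next position is gold with probability $F/(\beta h)$, and idle otherwise. Thus all reachable counts in phases up to $J$ are valid.

**The metric.** The *label* of a state-action pair is $x$ together with its arm, its move, gold, or idle. A move is specified by the phase, query, claim and index $l$. Distinct pairs have distance:

- $\zeta_f$ if they have the same label and copy;
- $\kappa\epsilon/H$ if they have the same label and different copies;
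- $H$ otherwise.

This is an ultrametric, and it does not depend on the secret.

There are at most $Rp^2$ moves, where $R=\exp(O(\ln^2H))$ does not depend on $p$. Let $p$ be the least prime exceeding $\max\{R,JKq^{m+1}\}$. With $N=8N_0$ we then have
$$\mathcal N(\kappa\epsilon/H)\le N,\qquad \mathcal N(\zeta_f)\le N\Theta,\qquad \ln(N\Theta)=O(\ln^2H+\ln(H/\epsilon)).\tag{7}$$

Let $G(x)$ be the expected discounted sum of the payments $x/2$ when no step is tilted. Then $G(1)-G(0)=1/(2(1-\beta))$. A tilted step therefore adds
$$\gamma(1-\gamma)\nu_i\big(G(1)-G(0)\big)=(1-\beta^2)h_i$$
to the value. We call this amount, the bonuses and the gold payments the *extra reward*. It is at most $5h/H$ per step. The value of any policy is $G(x)$ plus its expected discounted extra reward.

**Lemma 5.1.** *For every secret, $|Q^*-(G(x)+\gamma h_J+F)|\le\zeta_f/2$ on reachable pairs. In particular, Assumption 3.1 holds.*

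*Proof.* Available arms have $F\le h_i$. By validity, $\max_aF=h_i$ at the hub and at open true sites. At false sites it is 0. After a restart, the expectation of $\max_aF$ is thus exactly $h_J$. Substituting $G(x)+\gamma h_J+F$ into Bellman's equation leaves the residual
$$F-\text{extra reward}-\beta\,E[\max_aF(s',a)\mid\text{no restart}].$$
This vanishes for idle, for gold, under the safety rule, and for every move of a true claim.

For a false claim it vanishes except at the last move. There $\varphi$ and $Z\circ\Gamma_j$ agree in at most $3m$ points. So the next site is true with probability at most $6m/q$, and the residual is $O(hm/q)$.

Now consider an arm. A true claim $(j,\varphi)$ at its query forces $y=Z(u)$ and $z=z_{j,k}$. An arm without a level therefore has no true claim, and its residual is zero.

An arm of level $j$ has exactly one true claim. The points $\Gamma_j(\tau)$ for $\tau\notin\{0,1\}$ are uniform and pairwise independent. By (V1) and Chebyshev's inequality, this claim is offered with probability $1-O(1/q)$. Its best copy has $F=h_j/\beta$ if it is marked, and $F=\beta h_j$ otherwise. There are three cases.

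- For a needle with $j>i$, the claim is always marked, and $\beta\cdot h_j/\beta=h_j$.
- For a needle with $j=i$, the claim is unmarked, and $(1-\beta^2)h_i+\beta\cdot\beta h_i=h_i$.
- For any other arm of level $j$, the claim is marked with probability at most $2/p$, and $\beta\cdot\beta h_j=\beta^2h_j$.

All residuals are therefore $O(hm/q)$. By contraction, the error in the value is $O(Hhm/q)\le\zeta_f/2$. Pairs with the same label and copy have the same $x$ and $F$, and changing the copy changes $F$ by at most $\kappa\epsilon/(2H)$. Assumption 3.1 follows. □

**Lemma 5.2.** *For any learner, averaged over the secret, the probability that it uses copy $\theta^*$ or triggers the safety rule in phases $1,\dots,J$ is $O(1/H)$.*

*Proof.* Remove the bonuses and the safety rule. The modified process can be coupled with the original until $\theta^*$ is used or the counts become invalid. It suffices to bound these events in the modified process.

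Some phase lasts more than $2T_0$ steps with probability at most $J\gamma^{T_0}$, so we consider only the first $2T_0$ steps of each phase. The trajectory is independent of $\theta^*$, which is therefore used with probability at most $2JT_0/\Theta\le1/H$.

For each phase and arm, draw in advance a row of $n$ outcomes, to be read at that arm's uses. An outcome is "no restart", "restart with bit 0" or "restart with bit 1". The trajectory is a function of this table, the digits, and independent coins. Let $P_0$ be the law under which no row is tilted. The likelihood ratio of a tilted row has second moment $(1+4\nu_i^2/H)^n\le2$ under $P_0$.

Consider an event $E$ determined by the trajectory, the digits, $A$, and a fixed set of $a$ tags. Condition on the digits, $A$ and these tags, and average over the other tags. The likelihood ratio is then a product over the triples $(j,u,k)$. Its factors involve disjoint rows, so they are independent under $P_0$. A factor has second moment at most 2 if its tag is fixed, and at most $1+p^{-3}$ if its tag is averaged. There are fewer than $p^3$ triples, so Cauchy–Schwarz gives
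$$\Pr(E)^2\le3\cdot2^aP_0(E).\tag{8}$$

*Condition (V1).* In $2T_0$ steps at most $N_0/160$ arms are exhausted, so at most $1/10$ of all sites close. Under $P_0$, condition on the trajectory and the digits. The function $A$ is still uniform, so the values $Z(u)$ with $u_0\ne0$ are uniform and pairwise independent. The fraction of true sites that close during the phase thus has mean at most $1/10+1/q$ and variance at most $q^{-m-1}$. By Chebyshev's inequality and (8) with $a=0$, it exceeds $1/4$ with probability $O(1/q)$.

*Condition (V2).* Fix a phase $i$ and any site $(u,y)$. Consider the site's exhausted arms at the last time in the phase when it is open. Let $\rho_k$ be the exhausted fraction of its arms with index $k$. The average of the $\rho_k$ is at most $1/16$. If (V2) fails at this site, then all $K$ arms $(u,y,k,z_{i,k},w_{i,u,k})$ belong to this exhausted set.

Under $P_0$, condition on the trajectory through phase $i$. The pairs $(z_{i,k},w_{i,u,k})$ are independent over $k$, and each is uniform on at least half of its possible values. So the event has $P_0$-probability at most $\prod_k2\rho_k\le8^{-K}$. By (8) with $a=K$, its probability is at most $2^{1-K}\le2q^{-m-3}$.

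A union bound over the $J$ phases and $q^{m+2}$ sites completes the proof. □

**Theorem 5.3.** *Let $H\ge C$, $0<\epsilon\le cH$ and $C/H\le\kappa\le1$. There are a finite metric state-action space and an integer $N$ satisfying (7) with the following property. For every algorithm, some MDP on this space satisfies Assumption 3.1 and, with probability at least $1/2$, forces sample complexity*
$$\Omega\left(\frac{\kappa N}{\epsilon^2(1-\gamma)^4}\right).$$

*Proof.* Put $T=\lfloor JT_0/2\rfloor=\Omega(\kappa NH^4/\epsilon^2)$. The first $2T$ steps lie in phases $1,\dots,J$. Outside the event of Lemma 5.2, their only extra rewards come from tilted steps. Each needle can be used at most $n$ times in its phase, so there are at most $JKq^{m+1}n=O(T/H)$ tilted steps.

The expected number of steps up to $2T$ with an extra reward is therefore $O(T/H)$. Hence
$$E\sum_{t\le T}\big(V_t-G(x_t)\big)\le H\cdot\frac{5h}H\cdot O(T/H)+5hT\gamma^T=O(hT/H).$$
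The summands are nonnegative. By Markov's inequality, with probability at least $1/2$, at least half of them are at most $h/100$. Lemma 5.1 gives $V^*(s_t)\ge G(x_t)+h/40$ at every step. Each of those steps therefore loses at least $1.5\epsilon$. Since this holds on average over the secret, it holds for some secret. □

Take $N_f=N\Theta$, $\delta=1/4$ and $\kappa=1/(10^4\Lambda)$. To avoid circularity, $N_f$ may be replaced by the upper bound in (7), which is uniform in $\kappa$. This choice is allowed whenever $H$ is large and $e^{-\sqrt H}\le\epsilon\le cH$. Theorems 3.10 and 5.3 then use the same radius, and they differ by a factor of $O(\Lambda^4)$.

### The logarithm in the radius

The second domain hides rare stretches in which small gaps accumulate.

**Theorem 5.4.** *There is a constant $k_0$ such that the following holds for $\epsilon\le1$ and all integers $k_0\le k\le H$ and $M\ge1$. There is a metric space of $O((4^kMH)^2)$ state-action pairs with $\mathcal N(100\epsilon/(kH))\le4$. For every algorithm, some MDP on this space satisfies Assumption 3.1 and forces sample complexity at least $M$ with probability at least $1/4$.*

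*Proof.* Put $\zeta=100\epsilon/(kH)$. Let $n$ be a large constant multiple of $4^kM$, and let $T=3\lceil H\rceil n$. Actions are pairs $(a,\theta)\in\{1,2\}\times\{1,\dots,20T\}$. Draw $\sigma\in\{1,2\}$ and $\theta^*$ uniformly.

A base MDP has states $S,S_1,S_2$. At $S$, action $(a,\theta)$ pays a fair bit and independently moves to $S$ or $S_a$ with equal probability. At $S_i$ the reward is $1/2$, plus $\zeta$ if $i=\sigma$ and $\theta=\theta^*$. From $S_i$ the process returns to $S$ with probability $1-\gamma$, and otherwise stays.

All optimal values lie in $[H/2,H/2+H\zeta]$. Choosing $a\ne\sigma$ at $S$ has gap
$$\eta=\frac{\gamma\zeta}{2(1-\gamma^2)}\ge\frac{H\zeta}6.$$

Now add to the state a clock that stops at $T+1$. Declare each time $t\le T$ *sticky* independently with probability $1/4$. These choices are a hidden, fixed part of the MDP. At a sticky time, action $(a,\theta)$ at $S$ surely stays at $S$, and pays a bit with mean
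$$\tfrac12+\tfrac\gamma2\big(V^*(S_a)-V^*(S)\big),$$
where $V^*$ is that of the base MDP. At other times up to $T$, the outcome at $S$ has law $(4\cdot\text{base}-\text{sticky})/3$. This is a probability law, because the base law is uniform on four outcomes.

Both laws satisfy the base Bellman equation, so $Q^*$ is unchanged. Group the pairs into the four classes $(S,a=1)$, $(S,a=2)$, $S_1$ and $S_2$. Use distance $\zeta$ within a class and $H$ between classes. Then Assumption 3.1 holds.

Call a history ending at $S$ *vulnerable for $\sigma$* if, were the next $k$ times sticky, the expected discounted number of choices $a\ne\sigma$ in those steps would be at least $k/8$. The sticky reward means are $1/2+O(1/k)$. By Pinsker's inequality, the laws of these $k$ steps under the two values of $\sigma$ have total variation distance $O(k^{-1/2})\le1/2$. Since $\sum_{j<k}\gamma^j\ge k/2$, the two expectations sum to at least $k/4$. So every such history is vulnerable for at least one value.

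If a history is vulnerable for the actual $\sigma$ and the next $k$ times are sticky, then by (1) the loss is at least $\eta k/8>\epsilon$.

Split time into $n$ windows of length $3\lceil H\rceil$. A window's *checkpoint* is its first visit to $S$, provided this occurs in its first $\lceil H\rceil+1$ steps. Averaged over the sticky times, the trajectory has the base law. Except with probability $1/20$, it agrees up to time $T$ with the base process without the payment $\zeta$, which is independent of $\sigma$.

In that process, each window has a checkpoint with conditional probability at least $1/2$. So there are at least $n/4$ checkpoints with probability at least $0.9$. Consequently, with probability at least $0.45-0.05=0.4$, at least $n/8$ checkpoints are vulnerable for the actual $\sigma$.

At each vulnerable checkpoint, the $k$ times starting there are all sticky with probability $4^{-k}$, independently of the past and of the trials in earlier windows. For our choice of $n$, a sequence of $n/8$ such trials has fewer than $M$ successes with probability at most $0.1$. The sample complexity is thus at least $M$ with probability at least $0.3$ on average, and hence for some fixed MDP. □

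Taking $k=\lfloor H\rfloor$ and $M$ arbitrary shows that no bound can depend only on $H$, $\epsilon$, $\delta$ and a packing number at radius $200\epsilon/H^2$ or more. Some dependence on a finer scale, such as $\log N_f$, is unavoidable.

Next take $\delta=1/5$ and $M=2^k$, with $k\le H$ a large multiple of $\ln(H/\epsilon)$. Then $\Lambda=O(k)$, and $2^k$ is much larger than $H^4\Lambda^4/\epsilon^2$. So Theorem 3.10 becomes false if the factor $10^{-4}$ in $\zeta_c$ is replaced by a sufficiently large constant.

## 6 Future work

W-PACE enumerates exponentially many experts. We do not know whether a polynomial time algorithm has the same guarantee.

Our lower bounds use specially constructed metrics and large action sets. They show that Theorem 3.10 is tight as a bound for general metric spaces. A Euclidean space of fixed dimension might admit a smaller power of the horizon. The lower bounds also do not apply when the transitions themselves are smooth.

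## 7 Conclusion

Smoothness of $Q^*$ alone suffices for PAC exploration along a single trajectory. The worst case cost is $N/(\epsilon^2(1-\gamma)^4)$ up to logarithmic factors, with $N$ measured at a radius logarithmically smaller than $\epsilon(1-\gamma)$. This improves the C-PACE bound in both accuracy and horizon under a weaker assumption, and it is one power of the horizon above the rate for finite MDPs.
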